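\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Aut}{Aut}

\title{Where a Transient BBP Window Closes:\\ Critical Edge Dynamics and a Random Optimal Stopping Time}
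\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear teacher--student model of Coeurdoux, Ferr\'e and Bouchaud, gradient flow pushes an outlier out of the spectral bulk and later takes it back. As the signal weakens, these two Baik--Ben Arous--P\'ech\'e (BBP) transitions approach each other and merge. We determine what happens at the merging point. In dimension $N$, an ordinary crossing lasts a time $N^{-1/3}$, during which the noise is frozen. The merged transition lasts a time $N^{-1/6}$, during which training renews the noise at the edge. We prove that the top eigenvalues and the teacher overlap converge there, as functions of time, to a new process. Up to explicit scale factors, it depends on the input spectrum and the sample ratio through a single number. The best overlap is $N^{-1/3}$ times the maximum of the limiting overlap process. The optimal stopping time remains random at scale $N^{-1/6}$, and every stopping time fixed in advance loses a constant fraction of the best overlap with probability bounded away from zero.
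\end{abstract}

\section{Introduction}

Coeurdoux, Ferr\'e and Bouchaud \cite{CFB} describe early stopping through the spectrum of a weight matrix trained by gradient flow. In their model a teacher of strength $\theta$ produces an outlier at time $t$ when $\theta$ exceeds a threshold $\theta_c(t)$. For sufficiently anisotropic inputs, $\theta_c$ has an interior minimum $\theta_*=\theta_c(t_*)$, which we call the \emph{tip} of the phase diagram. A teacher slightly above $\theta_*$ is visible between a BBP transition \cite{BBP} at a time $t_1$ and an inverse transition at a time $t_2$.

What happens when $t_1$ and $t_2$ collide? The question concerns the weakest teacher that early stopping can reveal. The large-$N$ phase diagram does not answer it, since both the window and the overlap vanish there.

A comparison of scales suggests that the static theory does not answer it either. A spike is critical when $|\theta-\theta_c|\lesssim N^{-1/3}$. Near the tip, this means $|t-t_*|\lesssim N^{-1/6}$. Over a time $\delta$, training replaces a fraction of order $\delta^2$ of the noise variance by independent noise, and edge eigenvalues feel this once $\delta^2\gtrsim N^{-1/3}$. The two scales coincide. We show that they combine into a limit in which the outlier interacts with a moving edge.

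\paragraph{Contributions}
We (a) construct a random field $\cL_i(\tau,w)$ describing a critically spiked edge under smooth dynamics (Theorem~\ref{thm:field}); (b) prove that it governs gradient flow along the whole phase boundary, for any finite number of covariance blocks (Theorem~\ref{thm:univ}); (c) deduce that ordinary entry and exit are asymptotically independent static transitions (Corollary~\ref{cor:cross}); and (d) obtain the limit of the overlap path, its maximum and the optimal stopping time at the tip (Theorem~\ref{thm:tip}).

\paragraph{Related works}
Bloemendal and Vir\'ag \cite{BV} found the static critical law for real matrices, and Bao, Wang and Zhu \cite{BWZ} found that of the overlap. Spiked matrices with a stochastic variance profile are treated in \cite{GLZ,LZ}. These results concern one noise matrix, whereas our subject is the dependence on training time. Further transient BBP transitions in learning are reported in \cite{Park}.

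Smoothly varying spectra were studied in the bulk by Simons and Altshuler \cite{SA}. At the edge, the closest work is that of Bao and Cipolloni \cite{BC}. For a rotating complex Wigner matrix without a spike, they prove that the top eigenvalue is frozen below the time scale $N^{-1/6}$ and decorrelates above it. We identify the limit \emph{at} this scale, in the real case, with a critical spike and a changing variance profile.

Our starting point is the moment method \cite{Sosh} and Okounkov's reduction to trivalent graphs \cite{Ok}. Encoding spikes as boundary edges follows \cite{GLZ,LZ}. Weighting graph edges by time separations is due to Sodin \cite{Sodin}, who treated diffusive dynamics. What we add is an exact resummation around the moving Dyson edge, with bounds on all derivatives in the parameters. These bounds give control of whole paths and of their maxima.

\section{Model and Setup}

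\subsection{Gradient flow as a Gaussian matrix process}

Let $X\in\R^{N\times M}$ with $M=\gamma N$, $\gamma\ge1$. Its singular values are $\lambda_1,\dots,\lambda_k>0$, with multiplicities $\alpha_1N,\dots,\alpha_kN$. The numbers $k,\gamma,\lambda_p$ and $\alpha_p>0$ are fixed. The targets are $Y=\theta vv^\top X+Z$, with independent entries $Z_{ij}\sim\mathcal N(0,1/M)$. The weights solve $\dot A_t=(Y-A_tX)X^\top$, starting from an independent GOE matrix with off-diagonal variance $1/N$.

The unit vector $v$ is independent of $(A_0,Z)$. Its projection on the $p$th eigenspace of $XX^\top$ has squared norm $\pi_p+o_{\PP}(N^{-1/3})$, where $\pi_p>0$. A uniformly random teacher satisfies this with $\pi=\alpha$. The model of \cite{CFB} is the case $k=2$, $\pi=\alpha$.

Put $a_p=e^{-\lambda_p^2t}$, $f_p=1-a_p$ and $d_p=f_p/\lambda_p$. Solving the linear flow in an eigenbasis of $XX^\top$ gives
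\[
S_t^\theta:=A_t+A_t^\top=S_t+\theta\,(vv^\top F_t+F_tvv^\top),\qquad F_t=I-e^{-tXX^\top}.
\]
For $i$ in block $p$ and $j$ in block $q$, the noise is $(S_t)_{ij}=(a_p+a_q)W_{ij}+d_q\widetilde Z_{ij}+d_p\widetilde Z_{ji}$. Here $W$ is GOE and $\widetilde Z$ is an independent matrix of i.i.d.\ $\mathcal N(0,1/M)$ entries. Therefore
\begin{gather}
\E\,(S_t)_{ij}(S_s)_{i'j'}=N^{-1}\sigma_{pq}(t,s)\,(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}),\label{eq:cov}\\
\sigma_{pq}(t,s)=(a_p+a_q)(t)\,(a_p+a_q)(s)+\gamma^{-1}\big(d_p(t)d_p(s)+d_q(t)d_q(s)\big)>0.\notag
\end{gather}
We write $x_1\ge x_2\ge\cdots$ for eigenvalues. The teacher overlap is $q_t=(u_t^\star\cdot v)^2$, where $u^\star_t$ is a unit top eigenvector of $S_t^\theta$.

\subsection{The moving edge and the phase boundary}

Vectors indexed by blocks also denote diagonal matrices, and $\sigma$ alone means $\sigma(t,t)$. The partial Stieltjes transforms $m_p(z,t)\sim1/z$ solve the Dyson equation $1/m_p=z-\sum_q\sigma_{pq}\alpha_qm_q$.

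\begin{proposition}[Edge data]\label{prop:edge}
For each $t>0$ there is a unique triple $(L,m,y)$ with positive entries such that
\[
\frac1{m_p}+\sum_q\sigma_{pq}\alpha_qm_q=L,\qquad \sigma\alpha m^2y=y,\qquad\sum_p\alpha_pm_p^2y_p^2=1 .
\]
It is analytic in $t$, and $L(t)$ is the upper edge of the bulk. Near the edge, $m(z,t)$ is analytic in $(\sqrt{z-L(t)},t)$. With $I_2=\sum_p\alpha_pm_p^2y_p$ and $I_3=\sum_p\alpha_pm_p^3y_p^3$,
\[
m_p(z,t)=m_p-m_p^2y_p\sqrt{I_2(z-L)/I_3}+O(z-L).
\]
\end{proposition}

The proof is in Appendix~\ref{app:edge}. The threshold of \cite{CFB} is $\theta_c=(\psi+\sqrt{\phi\chi})^{-1}$, where $(\phi,\psi,\chi)=\sum_p\pi_pm_p\,(1,f_p,f_p^2)$. Equivalently, set
\[
b_{pq}(t)=\theta_c(t)\,(f_p+f_q)\sqrt{\pi_p\pi_q}.
\]
Then $bm\ell=\ell$ for a positive vector $\ell$, which we normalize by $\sum_pm_p\ell_p^2=1$.

One more quantity measures how fast training renews the edge. The numbers $\mu_{pq}=\alpha_pm_p^2y_p\,\sigma_{pq}\,\alpha_qm_q^2y_q$ form a probability distribution with marginals $\mu_p=\alpha_pm_p^2y_p^2$. Define
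\begin{equation}\label{eq:Omega}
\Omega^2=\sum_{p,q}\mu_{pq}\Big[\partial_t\partial_s\log\sigma_{pq}(t,s)\big|_{s=t}+\frac14\Big(\frac{d}{dt}\log\frac{\mu_{pq}}{\mu_p}\Big)^2\Big].
\end{equation}
The first term comes from the replacement of initialization noise by label noise. The second comes from the deformation of the variance profile. Lemma~\ref{lem:speed} shows that $\Omega>0$. The scale factors for eigenvalues, time, signal and overlap are
\begin{equation}\label{eq:const}
c_x=\frac{I_3^{1/3}}{I_2},\quad c_t=\frac{I_3^{1/3}}{\Omega},\quad c_\theta=\frac{J}{I_3^{1/3}},\quad c_q=\frac{Kc_x}{c_\theta},
\end{equation}
where $J=\sum_pm_p^2\ell_p^2y_p$ and $K=(\sum_pm_p\ell_p\sqrt{\pi_p})^2$.

\section{The critical edge field}

\subsection{A reference model}

Let $W,W'$ be independent GOE matrices and set
\begin{equation}\label{eq:ref}
R(\tau,w)=\cos(\tau N^{-1/6})\,W+\sin(\tau N^{-1/6})\,W'+(1+wN^{-1/3})\,vv^\top .
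\end{equation}
The symbol $\Rightarrow$ denotes convergence in law. For processes it is joint in the eigenvalue index and locally uniform in the continuous parameters. For $\varphi\in C_c^\infty(0,\infty)$ we write $\widehat\varphi(\xi)=\int\varphi(s)e^{s\xi}ds$.

\begin{theorem}[Limit field]\label{thm:field}
There are continuous random functions $\cL_1\ge\cL_2\ge\cdots$ on $\R^2$ such that $N^{2/3}(x_i(R(\tau,w))-2)\Rightarrow\cL_i(\tau,w)$. They have the following properties.
\begin{enumerate}
\item[(i)] The field is stationary in $\tau$. The slices $\cL(0,\cdot)$ and $\cL(\tau,\cdot)$ become independent as $\tau\to\infty$.
\item[(ii)] For each $\varphi$, the function $\sum_i\widehat\varphi(\cL_i)$ is almost surely $C^\infty$ on $\R^2$.
\item[(iii)] On the graph of any fixed $C^1$ function $w(\tau)$, almost surely, every $\cL_i$ is locally H\"older-$3/4$ and $\cL_1>\cL_2$ everywhere.
\item[(iv)] $\cL_1$ is convex in $w$. Its right derivative $Q=\partial_w\cL_1$ is continuous, and locally uniformly Lipschitz in $w$, on $\{\cL_1>\cL_2\}$. Each $Q(0,w)$ is almost surely positive and is not deterministic.
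\end{enumerate}
\end{theorem}

A single slice is known. By \cite[Theorem 1.5]{BV}, jointly in $w$, the numbers $-\cL_i(0,w)$ are the eigenvalues of $-\partial_x^2+x+2B'_x$ on $\R_+$, with $B$ a Brownian motion and boundary condition $f'(0)=-wf(0)$. In particular,
\begin{equation}\label{eq:BV}
\cL_1(0,w)=\max_{\|f\|_2=1}\Big\{wf(0)^2-\int(f'^2+xf^2)\,dx-2\int f^2\,dB\Big\}.
\end{equation}
In the time direction, (iii) distinguishes $\cL$ from the locally Brownian Airy line ensembles. Its joint law is determined by the explicit expansion \eqref{eq:limit}--\eqref{eq:low}.

\subsection{Universality along the phase boundary}

\begin{theorem}[Edge dynamics of gradient flow]\label{thm:univ}
Fix $t_0>0$ and evaluate \eqref{eq:const} at $t_0$. For
\[
t=t_0+c_t\tau N^{-1/6},\qquad\theta=\theta_c(t)\,(1+c_\theta wN^{-1/3}),
\]
we have
\[
c_x^{-1}N^{2/3}\big(x_i(S_t^\theta)-L(t)\big)\Rightarrow\cL_i(\tau,w).
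\]
For finitely many distinct values of $t_0$, the convergence is joint and the limits are independent.
\end{theorem}

Theorems~\ref{thm:field} and~\ref{thm:univ} are proved in Appendices~\ref{app:cum}--\ref{app:gap}.

\section{Merging of the two BBP transitions}

\subsection{Ordinary entry and exit}

A training run has fixed $\theta$, so it follows a curve in the $(\tau,w)$ plane. At a transversal crossing this curve becomes vertical. Substituting it in Theorem~\ref{thm:univ} gives the following.

\begin{corollary}\label{cor:cross}
Suppose $\theta=\theta_c(t_1)$ and $\theta_c'(t_1)\ne0$. At times $t_1+sN^{-1/3}$, the rescaled eigenvalues converge to $\cL_i\big(0,-s\,\theta_c'(t_1)/(c_\theta\theta)\big)$. The limits at two such crossings are independent.
\end{corollary}

\subsection{Teacher recovery and optimal stopping at the tip}

At the tip the curve is a parabola. Let $\cI\subset(0,\infty)$ be a compact interval on which $\theta_c$ has a unique minimizer $t_*$. Assume that $t_*$ is interior and that $\theta_c''(t_*)>0$. Appendix~\ref{app:exist} shows that this occurs in the two-block model. Evaluate \eqref{eq:const} at $t_*$, fix $w\in\R$, and set
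\[
\theta=\theta_*(1+c_\theta wN^{-1/3}),\qquad
\kappa=\frac{c_t^2\,\theta_c''(t_*)}{2c_\theta\theta_*},\qquad
Q_{w,\kappa}(\tau)=Q(\tau,w-\kappa\tau^2).
\]
Let $t_{\rm opt}$ be any maximizer of $q_t$ over $\cI$.

\begin{theorem}[The tip]\label{thm:tip}
\leavevmode
\begin{enumerate}
\item[(a)] For $t=t_*+c_t\tau N^{-1/6}$ we have, jointly,
\[
c_x^{-1}N^{2/3}\big(x_i(S_t^\theta)-L(t)\big)\Rightarrow\cL_i(\tau,w-\kappa\tau^2),\qquad
c_q^{-1}N^{1/3}q_t\Rightarrow Q_{w,\kappa}(\tau).
\]
\item[(b)] Almost surely $Q_{w,\kappa}(\tau)\to0$ as $|\tau|\to\infty$, and
\[
c_q^{-1}N^{1/3}\max_{t\in\cI}q_t\Rightarrow\max_{\tau\in\R}Q_{w,\kappa}(\tau)\in(0,\infty).
\]
\item[(c)] The sequence $N^{1/6}(t_{\rm opt}-t_*)$ is tight, and none of its limit laws is a point mass. Moreover, there is $\eta>0$ such that, for all large $N$,
\[
\inf_{t\in\cI}\PP\big(q_t\le(1-\eta)\,q_{t_{\rm opt}}\big)\ge\eta .
\]
\item[(d)] For Lebesgue-almost every $w$, the process $Q_{w,\kappa}$ almost surely has a unique maximizer, and
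\[
c_t^{-1}N^{1/6}(t_{\rm opt}-t_*)\Rightarrow\operatorname*{arg\,max}_{\tau\in\R}Q_{w,\kappa}(\tau).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tip}.

\begin{remark}
The number $\kappa$ compares the curvature of the phase boundary with the squared renewal speed $\Omega^2$. It is all that remains of $\gamma$, $\lambda$, $\alpha$ and $\pi$ in the rescaled limit. The critical window shrinks slowly: $N^{-1/6}\approx0.35$ at the size $N=500$ simulated in \cite{CFB}.
\end{remark}

\section{Conclusion and Extensions}

When a BBP transition merges with its inverse, the signal and the edge noise evolve on the same time scale. The best time to stop then depends on the realization of the noise, and its fluctuations are as large as the critical window.

Our proof uses Gaussian noise and finitely many blocks. We have not treated other noise laws or continuous input spectra. We also leave open whether the exceptional set of $w$ in Theorem~\ref{thm:tip}(d) is empty.

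\appendix

\section{Proof of Proposition~\ref{prop:edge} and the renewal speed}\label{app:edge}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
By the Dyson equation, $zm_p(z)$ is the generating function of rooted plane trees with block labels and root label $p$. An edge has weight $\sigma_{qq'}z^{-2}$ and a non-root vertex has weight $\alpha_q$. By comparison with the Catalan series, it converges outside a circle of minimal radius $L\in(0,\infty)$. The coefficients are the moments of the symmetric bulk measure, so $L$ is its upper edge.

For $z>L$ we have $\sigma\alpha m<z$ entrywise. Hence $m(z)$ increases to a finite limit $m$ as $z\downarrow L$. In the variable $\omega=1/m$, the equation reads
\[
\Phi(\omega):=\omega+\sigma\alpha\,\omega^{-1}=z\mathbf 1,\qquad D\Phi=1-\sigma\alpha m^2 .
\]
Differentiation gives $\omega'=\mathbf 1+\sigma\alpha m^2\omega'$ with $\omega'>0$. So the Perron eigenvalue of $\sigma\alpha m^2$ is below $1$ for $z>L$. At $L$ it equals $1$, since otherwise the implicit function theorem would contradict Pringsheim's theorem. This gives $y$. The left kernel of $D\Phi$ is spanned by $\alpha m^2y$.

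Suppose $\Phi(\tilde\omega)=\tilde L\mathbf 1$ for a positive $\tilde\omega\ne\omega$. Strict convexity gives $(\tilde L-L)\mathbf 1>D\Phi(\omega)(\tilde\omega-\omega)$. Pairing with the left kernel yields $\tilde L>L$. For two triples this applies in both directions, which proves uniqueness.

Use $\delta=\langle\alpha m^2y,\tilde\omega-\omega\rangle$ as a coordinate. The equation can be solved for $(\tilde\omega,z)$ analytically in $(\delta,t)$, because $\langle\alpha m^2y,y\rangle=1$ and $\langle\alpha m^2y,\mathbf 1\rangle=I_2>0$. At the given time, $\tilde\omega=\omega+\delta y+O(\delta^2)$. Pairing the second-order terms with the left kernel gives $I_2(z-L)=I_3\delta^2+O(\delta^3)$. This nondegenerate critical point moves analytically with $t$, and by uniqueness it remains the edge. Taking a square root and inverting completes the proof.
\end{proof}

\begin{lemma}\label{lem:speed}
Let $\rho(t,s)$ be the Perron eigenvalue of
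\[
T(t,s)=(\alpha m(t)m(s))^{1/2}\,\sigma(t,s)\,(\alpha m(t)m(s))^{1/2}.
\]
Then $1-\rho(t,s)=\frac12(t-s)^2A(t,s)$, with $A$ analytic and $A(t,t)=\Omega(t)^2>0$. Moreover $\rho(t,s)<1$ for $t\ne s$.
\end{lemma}

\begin{proof}
The function $\rho$ is analytic, symmetric and equal to $1$ on the diagonal. This gives the factorization. Write $T=T(t,t)$ and $\nu_{pq}=\partial_t\partial_s\log\sigma_{pq}|_{s=t}$. Then
\[
T_{pq}(t+\delta,t-\delta)=T_{pq}\big[1+\tfrac12\delta^2(\log T_{pq})''-2\delta^2\nu_{pq}+O(\delta^4)\big].
\]
The unit Perron vector of $T$ is $(\sqrt{\mu_p})_p$, and $T_{pq}=\mu_{pq}/\sqrt{\mu_p\mu_q}$. First-order perturbation theory gives $A(t,t)=\sum\mu_{pq}[\nu_{pq}-\frac14(\log T_{pq})'']$. Since $\sum\mu_{pq}=1$,
\[
-\sum\mu_{pq}(\log T_{pq})''=\sum\frac{(\mu_{pq}')^2}{\mu_{pq}}-\sum\frac{(\mu_p')^2}{\mu_p}
=\sum\mu_{pq}\Big(\frac d{dt}\log\frac{\mu_{pq}}{\mu_p}\Big)^2 .
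\]
This proves $A(t,t)=\Omega^2$.

Since $\sigma_{pq}$ is a covariance, $\nu_{pq}\ge0$ and $T_{pq}(t,s)^2\le T_{pq}(t,t)T_{pq}(s,s)$. Both inequalities are strict for $p=q$ and $t\ne s$. Indeed, $\sigma_{pp}$ is the Gram kernel of the curve $(2a_p,\sqrt{2/\gamma}\,d_p)$, whose direction turns at nonzero speed within one quadrant. Hence $\Omega>0$. Cauchy--Schwarz, applied to the quadratic form of $T(t,s)$ at its Perron vector, gives $\rho(t,s)<1$.
\end{proof}

\section{Cumulants of high traces}\label{app:cum}

\subsection{Setting}

The argument applies both to the flow and to the reference model. For the latter, $k=1$, $\sigma(t,s)=\cos(t-s)$ near $0$, $b=1$, and all constants in \eqref{eq:const} equal $1$. We divide the matrices by $L(t)$, so that $L\equiv1$. This divides $c_x$ by $L$ and leaves $c_t,c_\theta,c_q$ unchanged. We condition on $v$ and let $e_p$ be its normalized projection on block $p$.

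Let $t_0$ lie in a fixed compact set, at which the constants are evaluated, and let $N^{-1/3}\le\eps\le N^{-2/7}$. For $\bu=(\tau,D)$, with $D$ a symmetric $k\times k$ matrix, put
\[
t=t_0+c_t\eps^{1/2}\tau,\qquad B=\frac{b(t)+\eps D}{1+\eps g(\tau)},\qquad
H_\bu=S_t+\sum_{p,q}B_{pq}e_pe_q^\top,\qquad w(D)=\frac{\ell^\top mDm\ell}{c_\theta}.
\]
The parameter $\bu$ ranges over a compact real box inside a fixed complex polydisc. On that polydisc $g$ is analytic and real for real $\tau$, with $\Re g\ge G\ge0$ and $\eps|g|\le C$.

Theorems~\ref{thm:field} and~\ref{thm:univ} need only the \emph{critical case} $\eps=N^{-1/3}$, $g=0$. The general case controls times far from the tip. All estimates are uniform in $\eps,t_0,g,\bu$ and large $N$. With $\Delta=c_x\eps^2$, define
\[
\cX_\bu(\varphi)=\Delta\sum_{n\ge1}\varphi(n\Delta)\Tr H_\bu^n,\qquad\varphi\in C_c^\infty(0,\infty).
\]

\begin{proposition}\label{prop:cum}
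Let $\mathsf C=\cum(\cX_{\bu_1}(\varphi_1),\dots,\cX_{\bu_r}(\varphi_r))$. Let $\partial$ be a fixed partial derivative, of any order, in $\bu_1,\dots,\bu_r$.
\begin{enumerate}
\item[(a)] For $r\ge2$, $|\partial\mathsf C|\le C$. For $r=1$, $|\partial\mathsf C|\le CN\eps^3$ and
\[
\mathsf C=N\eps^3\Big(\int\frac{\varphi_1(s)\,ds}{2\sqrt\pi\,s^{3/2}}+o(1)\Big)+O(1).
\]
\item[(b)] If $\partial$ involves each of $D_1,\dots,D_r$, then $|\partial\mathsf C|\le C(1+G)^{-r}$.
\item[(c)] In the critical case, $\mathsf C$ has a limit that depends only on $(\varphi_j,\tau_j,w(D_j))_{j\le r}$. For the flow, cumulants mixing distinct fixed base times tend to zero.
\end{enumerate}
\end{proposition}

The rest of this appendix proves the proposition.

\subsection{Exact expansion}

Let $\cK$ be the measure on $(0,\infty)^r$ with mass
\[
\cum(\Tr H_{\bu_1}^{n_1},\dots,\Tr H_{\bu_r}^{n_r})\Big/\prod_j2n_j
\]
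at $(n_1\Delta,\dots,n_r\Delta)$. Then $\mathsf C=\int\Psi\,d\cK$ with $\Psi(s)=\prod_j2s_j\varphi_j(s_j)$.

Represent the $j$th trace by an $n_j$-gon with an index at each corner. By Wick's formula, the cumulant is a sum over connected gluings. A side is either left free, when it carries the spike, or glued to another side in one of the two directions allowed by \eqref{eq:cov}. The result is a graph with $r$ labelled faces on a surface, possibly non-orientable and with boundary.

Assign a block to each vertex. An interior edge between faces $i$ and $j$ contributes $\sigma^{ij}_{pq}/N$, where $\sigma^{ij}=\sigma(t_i,t_j)$. A boundary edge of face $j$ contributes $(B_j)_{pq}$. Summing over indices gives $N\alpha_p$ at an interior vertex and $\|e_p\|^2=1$ at a boundary vertex. \emph{All weights are positive.} The boundary has equally many edges and vertices, so the total power of $N$ is $N^{-h}$, where
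\[
h=\#\text{edges}-\#\text{vertices}\ge-1 .
\]
Rotations and reflections of the polygons preserve the weights and form a group of order $\prod_j2n_j$. Thus $\cK$ is a sum over isomorphism classes of graphs, each weighted by $1/|\Aut|$.

Suppose $h\ge1$. Delete leaves repeatedly, then erase the vertices of degree two. This leaves a \emph{scheme} $\Gamma$ with the same $h$ and all degrees at least three. It has at most $3h$ edges, with equality exactly when it is trivalent. The graphs with scheme $\Gamma$ are obtained by subdividing its edges and then planting a plane tree in each corner. Isomorphisms between two such graphs correspond to the automorphisms of $\Gamma$ that carry one set of choices to the other.

Put $z_j=e^{\Delta\zeta_j}$ and $m^j=m(z_j,t_j)$. In the Laplace transform $\int e^{-\zeta\cdot s}d\cK$, each side of face $j$ carries $1/z_j$. The trees in a corner sum to $z_jm^j_p$. A face has equally many sides and corners, so the contribution of $\Gamma$ has Laplace transform
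\begin{equation}\label{eq:F}
F_\Gamma(\zeta)=\frac{N^{-h}}{|\Aut\Gamma|}\sum_{\text{blocks}}\ \prod_{\text{int.\ vertices}}\alpha_p\prod_{\text{corners}}m^j_p\prod_{\text{int.\ edges}}\cP^{ij}_{pq}\prod_{\text{bdry edges}}\cB^j_{pq}.
\end{equation}
Here the sums over subdivisions are
\[
\cP^{ij}=\sigma^{ij}(1-\alpha m^im^j\sigma^{ij})^{-1},\qquad\cB^j=B_j(1-m^jB_j)^{-1}.
\]

We also need a count. A scheme with $\mathsf e$ edges and $\mathsf v$ labelled vertices is determined by its degree sequence, a matching of the $2\mathsf e$ half-edges listed around the vertices, and bounded data for each vertex, edge and corner. There are at most $C^{\mathsf e}\mathsf e!$ choices. Since $\mathsf e!/\mathsf v!\le(3h)^h$,
\begin{equation}\label{eq:count}
\sum_{\Gamma:\,h(\Gamma)=h}|\Aut\Gamma|^{-1}\le C^hh^h .
\end{equation}

\subsection{Propagators}

Write $|\zeta|=\max_j|\zeta_j|$, and assume $\Re\zeta_j\ge\zeta_0$ for a large constant $\zeta_0$. Suppose first that $\eps^2|\zeta|$ is small. By Proposition~\ref{prop:edge}, $m^j$ is analytic in $t_j$ and in $\delta_j=I_3^{-1/3}\eps\sqrt{\zeta_j}$, with $\partial_\delta m=-m^2y$ at the base point.

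Let $\rho$ and $\beta$ be the analytic continuations of the Perron eigenvalues of $\alpha m^im^j\sigma^{ij}$ and $m^j(b(t_j)+\eps D_j)$. Lemma~\ref{lem:speed} and first-order perturbation theory give
\[
1-\rho=A_1\delta_i+A_2\delta_j+\tfrac12A_3(t_i-t_j)^2,\qquad
1-\beta=A_4\delta_j-\eps\Tr(A_5D_j).
\]
The $A$'s are analytic, with base values $I_3$, $I_3$, $\Omega^2$, $J$ and $m\ell\ell^\top m$. The second identity uses that $\beta=1$ for \emph{every} $t$ when $\delta=0$ and $D=0$. All other eigenvalues have modulus bounded away from $1$. Since $|\arg\sqrt{\zeta_j}|\le\pi/4$ and $\zeta_0$ is large, we obtain, also for complex $\bu$,
\begin{equation}\label{eq:prop}
\begin{aligned}
\eps\cP^{ij}&=\frac{I_3^{-2/3}yy^\top+o(1)}{\sqrt{\zeta_i}+\sqrt{\zeta_j}+\frac12(\tau_i-\tau_j)^2},\\
\eps\cB^j&=\frac{\ell\ell^\top+o(1)}{c_\theta(\sqrt{\zeta_j}-w_j)+g(\tau_j)}+O(\eps),\\
\dot m^j&:=-\eps^{-1}\partial_{\zeta_j}m^j=\frac{I_3^{-1/3}m^2y+o(1)}{2\sqrt{\zeta_j}}.
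\end{aligned}
\end{equation}
Here $w_j=w(D_j)$, and $o(1)$ stands for $O(\eps^{1/2}+\eps|\zeta|^{1/2})$.

Now let $\bu$ be real and let all $\Re\zeta_j$ equal some $\bar\zeta\in[\zeta_0,C\eps^{-2}]$, with arbitrary imaginary parts. We claim that
\begin{gather}
|m^j|\le C,\qquad|\eps\cP^{ij}|+|\eps\cB^j|\le C\bar\zeta^{-1/2},\label{eq:b1}\\
|\partial m^j|+|\partial\dot m^j|+|\partial(\eps\cP^{ij})|+(1+G)|\partial(\eps\cB^j)|\le C|\zeta|^C.\label{eq:b2}
\end{gather}
For real $\zeta$ with $\eps^2\bar\zeta$ small, the geometric series converge and \eqref{eq:b1} follows from \eqref{eq:prop}. The series have positive coefficients, so the bound extends to larger $\bar\zeta$ and to complex $\zeta$.

For $|\zeta|\le1/\eps$, the bound \eqref{eq:b2} follows from \eqref{eq:prop} and Cauchy's estimate in $\bu$. For $|\zeta|>1/\eps$, differentiate the Dyson equation and the definitions of $\cP,\cB$. Each derivative is a polynomial in $\eps^{-1}$, bounded quantities, and entries of $(1-\alpha m^im^j\sigma^{ij})^{-1}$ and $(1-m^jB_j)^{-1}$. These entries are $O(1/\eps)$ by \eqref{eq:b1}, and $G=O(1/\eps)$. The left side of \eqref{eq:b2} is therefore at most $C\eps^{-C}\le C|\zeta|^C$.

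\subsection{Summation and limit}

Only $h\le C\eps^{-2}$ contributes on the support of $\Psi$. By Fourier inversion, the contribution of $\Gamma$ to $\mathsf C$ is
\begin{equation}\label{eq:inv}
(2\pi)^{-r}\int_{\Re\zeta_j=\zeta_0+h}\widehat\Psi(\zeta)F_\Gamma(\zeta)\,d\Im\zeta,\qquad
\widehat\Psi(\zeta)=\int\Psi(s)e^{\zeta\cdot s}ds .
\end{equation}
On this contour $|\widehat\Psi|\le C_ne^{Ch}|\zeta|^{-n}$ for every $n$. In each term of the Leibniz expansion of \eqref{eq:F}, only boundedly many factors are differentiated. Thus \eqref{eq:b1} and \eqref{eq:b2} give
\[
|\partial F_\Gamma|\le|\Aut\Gamma|^{-1}C^h(N\eps^3)^{-h}h^{-3h/2}|\zeta|^C .
\]
By \eqref{eq:count}, the schemes of order $h$ contribute at most $C^hh^{-h/2}$ to $|\partial\mathsf C|$. This is summable. The matrix $D_j$ enters only through $\cB^j$, so differentiating in it gains a factor $(1+G)^{-1}$.

In the critical case, $F_\Gamma\to0$ unless $\Gamma$ is trivalent. Let a trivalent $\Gamma$ have $\mathsf v_i$ interior vertices, $\mathsf v_b$ boundary vertices and $\mathsf e_i$ interior edges. The limiting propagators have rank one, so the sum over blocks factorizes. Each interior vertex gives $I_3$ and each boundary vertex gives $J$. Since $2\mathsf e_i=3\mathsf v_i+\mathsf v_b$, the constants cancel:
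\[
I_3^{\mathsf v_i}J^{\mathsf v_b}I_3^{-2\mathsf e_i/3}c_\theta^{-\mathsf v_b}=1 .
\]
Writing $\mathsf D_{ij}=\sqrt{\zeta_i}+\sqrt{\zeta_j}+\frac12(\tau_i-\tau_j)^2$, we conclude that
\begin{equation}\label{eq:limit}
F_\Gamma(\zeta)\longrightarrow\frac1{|\Aut\Gamma|}\prod_{\text{int.\ edges}}\frac1{\mathsf D_{ij}}\prod_{\text{bdry edges}}\frac1{\sqrt{\zeta_j}-w_j}.
\end{equation}

It remains to treat $h\le0$. For $h=-1$ we have $r=1$ and the graph is a tree, so $-\partial_\zeta F=\frac12N\Delta(z\sum_p\alpha_pm_p(z)-1)$. For $h=0$, deleting leaves gives a cycle of some length $n$. It is the equator of a sphere ($r=2$), a one-sided cycle in a projective plane ($r=1$), or the boundary of a disc ($r=1$). The automorphism groups have orders $2n$, $4n$ and $2n$. Summing over $n$ gives the transforms
\[
-\tfrac12\log\det(1-\alpha m^1m^2\sigma^{12}),\quad
-\tfrac14\log\det(1-\alpha m^1m^1\sigma^{11}),\quad
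-\tfrac12\log\det(1-m^1B_1),
\]
where, as in \eqref{eq:F} and \eqref{eq:low}, superscripts are face labels. By \eqref{eq:prop},
\begin{equation}\label{eq:low}
\begin{aligned}
\text{tree:}&&(N\eps^3)^{-1}\partial_{\zeta_1}^2F&=\tfrac12c_xz_1\Tr\big(\alpha(\dot m^1-c_x\eps m^1)\big)&&\to(4\sqrt{\zeta_1})^{-1},\\
\text{sphere:}&&-\partial_{\zeta_1}F&=\tfrac12\Tr(\alpha\dot m^1m^2\,\eps\cP^{12})&&\to(4\sqrt{\zeta_1}\,\mathsf D_{12})^{-1},\\
\text{projective:}&&-\partial_{\zeta_1}F&=\tfrac12\Tr(\alpha\dot m^1m^1\,\eps\cP^{11})&&\to(8\zeta_1)^{-1},\\
\text{disc:}&&-\partial_{\zeta_1}F&=\tfrac12\Tr(\dot m^1\,\eps\cB^1)&&\to\big(4\sqrt{\zeta_1}(\sqrt{\zeta_1}-w_1)\big)^{-1}.
\end{aligned}
\end{equation}
The last limit is for $g=0$. Apply \eqref{eq:inv} to these derivatives on $\Re\zeta_j=\zeta_0$, with $\Psi$ divided by $s_1^2$ or $s_1$. The bound \eqref{eq:b2} applies as before. Since $(4\sqrt\zeta)^{-1}$ is the Laplace transform of $(4\sqrt{\pi s})^{-1}$, we obtain (a) and (b). Dominated convergence gives the first part of (c).

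For distinct base times, give each face its own $\Delta$. An edge between faces with different base times has $\cP^{ij}=O(1)$ by Lemma~\ref{lem:speed}, so $\eps\cP^{ij}\to0$. Every connected graph in a mixed cumulant contains such an edge. This proves (c).\qed

\section{From traces to eigenvalue paths}\label{app:paths}

\paragraph{Removing the lattice}
Put $\xi_i(\bu)=\Delta^{-1}\log x_i(H_\bu)$, with $\xi_i=-\infty$ if $x_i\le0$. On bounded sets this agrees with the linear rescaling up to $o(1)$. For $\operatorname{supp}\varphi\subset(s_1,s_2)$ with $s_1>0$, let
\[
\cZ_\bu(\varphi)=\sum_i\widehat\varphi(\xi_i(\bu)),\qquad
\cY_\bu=\sum_i\big(|x_i|^{s_1/\Delta}+|x_i|^{s_2/\Delta}\big).
\]
A positive eigenvalue contributes a Riemann sum to $\cX_\bu(\varphi)$, and a negative one contributes an alternating sum. The error of the first, and the size of the second, are at most $\Delta$ times the total variation of $\varphi(s)|x_i|^{s/\Delta}$. Hence $|\cX_\bu-\cZ_\bu|\le C\Delta\cY_\bu$.

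Take $\varphi_0\ge0$ equal to $1$ on $[s_1/2,2s_2]$. Then $\cY_\bu$ is bounded by a constant times the part of $\cX_\bu(\varphi_0)$ with even $n$. All joint moments of traces are nonnegative, so restoring the odd terms increases every moment. Proposition~\ref{prop:cum}(a) gives
\begin{equation}\label{eq:Y}
\E\,\cY_\bu^r\le C_r(N\eps^3)^r\quad\text{for all }r .
\end{equation}
Outside an exponentially small event, $\sup_\bu\|\partial_\bu H_\bu\|\le C$. Then $\cY_\bu\le2\cY_{\bu'}+1$ whenever $|\bu-\bu'|\le1/N$. Since $N\eps^5\le N^{-3/7}$, a union bound over a net gives
\begin{equation}\label{eq:err}
\sup_\bu\big(|\cX_\bu-\cZ_\bu|+\Delta\cY_\bu\big)\le N^{-2/5}\quad\text{with probability }1-O(1/N).
\end{equation}
For the rest of this appendix we are in the critical case.

\paragraph{A counting bound}
Let $\mathcal N(x)$ count the eigenvalues of $R(\tau,w)$ above $2-xN^{-2/3}$. We use three classical facts.
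\begin{itemize}
\item In the union of independent GOE spectra of sizes $N$ and $N+1$, the even-numbered points form a GUE spectrum of size $N$ with the same off-diagonal variance \cite{FR}.
\item GUE counting variables are sums of independent Bernoulli variables \cite[Section 4.2]{AGZ}.
\item For a GUE matrix $H$, the Harer--Zagier recursion gives $\E\Tr(H/2)^{2n}\le CNn^{-3/2}$ for $n\le N^{2/3}$ \cite[Section 3.3]{AGZ}.
\end{itemize}
By the first fact and rank-one interlacing, $\mathcal N(x)$ is stochastically dominated by $2+2\mathcal N_{\rm GUE}(x)$. Taking $n\asymp N^{2/3}/(1+x)$ gives, for $x\ge0$,
\begin{equation}\label{eq:N}
\E\,\mathcal N(x)\le C(1+x)^{3/2},\qquad\sup_N\E\,e^{\mathcal N(x)}<\infty .
\end{equation}

\paragraph{Finitely many parameters}
By \eqref{eq:Y}, the point measures $\Xi_j=\sum_i\delta_{\xi_i(\bu_j)}$ are jointly tight. Points with $|\xi_i|>x$ contribute at most $Ce^{-cx}\cY$ to $\cZ$. So along any convergent subsequence, the variables $\cZ_{\bu_j}(\varphi)$ converge to the corresponding statistics of the limit, with all joint moments.

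These moments are given by Proposition~\ref{prop:cum}(c). They determine the Laplace transforms of the joint moment measures of the limit, and hence those measures. In particular, counts in bounded sets have the same joint moments as in a subsequential limit of the reference model. By \eqref{eq:N}, these moments determine the law. The limit therefore exists and is the same for both models.

The same argument gives independence at distinct base times. It also gives Theorem~\ref{thm:field}(i). Stationarity holds at finite $N$. In \eqref{eq:limit} and \eqref{eq:low} we have $|\mathsf D_{ij}|\ge\sqrt{\Re\zeta_i}$ for all real times, so mixed cumulants vanish as $\tau\to\infty$ by dominated convergence.

\paragraph{Uniform convergence}
Proposition~\ref{prop:cum}(a) bounds $\E|\partial\cX_\bu(\varphi)|^2$ for every $\partial$. By Sobolev embedding, $\cX(\varphi)$ is tight in $C^\infty$. Together with \eqref{eq:err} and the previous step, this shows that $\cZ(\varphi)$ converges in law, locally uniformly, to a smooth field.

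Choose countably many $\varphi\ge0$, including an approximate identity at each positive rational. Use Skorokhod's representation to make their convergence almost sure. If $\bu_N\to\bu$, the numbers $\cZ_{\bu_N}(\varphi)$ converge. They bound $\sum_ie^{s\xi_i(\bu_N)}$ for every $s>0$, and they determine the Laplace transform of any limiting configuration. Thus $\xi_i(\bu_N)$ converges in $[-\infty,\infty)$ to a limit depending only on $\bu$. This is locally uniform convergence to a continuous $[-\infty,\infty)$-valued function.

It suffices to exclude the value $-\infty$ in the reference model. There, from now on, let $\xi_i=N^{2/3}(x_i-2)$. The matrix $N^{1/6}\partial_\tau R$ is a GOE matrix independent of $R$ at the same $\tau$. First-order perturbation theory gives
\begin{equation}\label{eq:vel}
\partial_\tau\xi_i(\tau,w)\sim\mathcal N(0,2).
\end{equation}
The variable $\xi_i(0,w)$ is tight by \cite[Theorem 1.5]{BV}, and $\xi_i$ increases with $w$. So $\xi_i$ is locally uniformly bounded below in probability. This proves the convergence in Theorem~\ref{thm:field}, as well as (ii).

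Finally, the matrix in Theorem~\ref{thm:univ} is $H_\bu$ with $D=c_\theta w\,b(t_0)+o_{\PP}(1)$, locally uniformly. Since $w(c_\theta w\,b(t_0))=w$, Theorem~\ref{thm:univ} follows.\qed

\section{Level repulsion and the overlap field}\label{app:gap}

We prove Theorem~\ref{thm:field}(iii) and (iv), working in the reference model with $\theta=1+wN^{-1/3}$.

The sums $\xi_1+\dots+\xi_n$ are convex in $w$ and converge locally uniformly. Hence $\partial_w\xi_i$ is locally uniformly bounded in probability. By \eqref{eq:vel}, the derivative of $\xi_i$ along a fixed $C^1$ graph is bounded in probability in $L^4_{\rm loc}$. This gives the H\"older property.

Let $o_i$ be the inner product of $v$ with the $i$th eigenvector, taken with a random sign. The joint density of the eigenvalues and of $o\in S^{N-1}$ is proportional to
\begin{equation}\label{eq:dens}
\prod_{i<j}(x_i-x_j)\,\exp\Big(-\frac N4\sum_ix_i^2+\frac{N\theta}2\sum_ix_io_i^2\Big).
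\end{equation}

\paragraph{No collisions}
Fix $n\ge2$ and $A>1$. We first show that, for $\delta\le1$,
\begin{equation}\label{eq:rep}
\PP\big(|\xi_1|<A,\ \xi_1-\xi_n<\delta,\ \xi_n-\xi_{n+1}>1/A\big)\le C_{n,A}\,\delta^2 .
\end{equation}
Write $\xi_i=\bar\xi+\varrho\,\omega_i$ for $i\le n$, with $\sum\omega_i=0$, $|\omega|=1$ and $\varrho>0$. Condition on $\bar\xi$, $\omega$ and $(\xi_j)_{j>n}$. Put $\Sigma=1+\sum_{j>n}(\bar\xi-\xi_j)^{-2}$. The conditional density of $\varrho$ is proportional to
\[
\varrho^{\,n-2+n(n-1)/2}\,\mathcal S(\varrho)\cdot e^{-N^{-1/3}\varrho^2/4}\prod_{j>n}\prod_{i\le n}\Big(1+\frac{\varrho\,\omega_i}{\bar\xi-\xi_j}\Big),
\]
where $\mathcal S$ is the integral over $o$ in \eqref{eq:dens}. This integral is convex in $\varrho$, and $\mathcal S'(0)=0$ by symmetry. It is therefore nondecreasing.

For $\varrho\le\frac12\Sigma^{-1/2}$, the factor after the dot lies in $[e^{-1},1]$. This follows from $\sum\omega_i=0$ and $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$. The power of $\varrho$ is at least one. So the conditional probability of $\varrho\le\sqrt n\,\delta$ is at most $C\delta^2\Sigma$. When $|\bar\xi|\le A+1$ and $\bar\xi-\xi_{n+1}\ge1/A$, we have $\Sigma\le C+C\sum_j(1+|\xi_j|)^{-2}$. This has bounded mean by \eqref{eq:N}, which proves \eqref{eq:rep}.

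The event in \eqref{eq:rep} is open, so the bound also holds for $\cL$. Suppose $\cL_1=\cL_2$ somewhere on a compact piece of the graph. There $\cL_1=\dots=\cL_n>\cL_{n+1}$ for some $n$. By H\"older continuity, for some integer $A$ and all small $\delta$, the event in \eqref{eq:rep} holds at a point of a grid of mesh $\delta^{3/2}$. For fixed $n$ and $A$ this has probability $O(\delta^{1/2})$. Letting $\delta\to0$ proves (iii).

\paragraph{Differentiability in the signal}
Let $\nabla^2f=f(w+\delta)+f(w-\delta)-2f(w)$, and take a nonzero $\varphi\ge0$. Then $\widehat\varphi$ is increasing and strictly convex. Each partial sum $\cL_1+\dots+\cL_j$ is convex in $w$, so summation by parts gives, for $n\ge2$,
\[
\nabla^2\sum_{i\le n}\widehat\varphi(\cL_i)\ge\sum_{i\le n}\widehat\varphi'(\cL_i)\nabla^2\cL_i\ge\big(\widehat\varphi'(\cL_1)-\widehat\varphi'(\cL_2)\big)\nabla^2\cL_1\ge0 .
\]
Let $n\to\infty$. By (ii), the left side is $O(\delta^2)$ locally uniformly. Thus, on $\{\cL_1>\cL_2\}$, the derivative $Q$ is two-sided and locally uniformly Lipschitz in $w$. Derivatives of convergent convex functions converge wherever the limit is differentiable. This gives joint continuity of $Q$, and also $N^{1/3}o_1^2=\partial_w\xi_1\Rightarrow Q(0,w)$ at $\tau=0$.

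By \eqref{eq:BV}, $Q(0,w)=f(0)^2$ for the ground state $f$. If $f(0)=0$, the boundary condition gives $f'(0)=0$ and hence $f=0$. So $Q(0,w)>0$.

In \eqref{eq:dens}, condition on the eigenvalues and on $o_3,\dots,o_N$. The angle $\vartheta$ of $(o_1,o_2)$ has density proportional to
\[
\exp\big(\tfrac\theta2(\xi_1-\xi_2)\,N^{1/3}(o_1^2+o_2^2)\cos^2\vartheta\big).
\]
Both $\xi_1-\xi_2$ and $N^{1/3}(o_1^2+o_2^2)=\partial_w(\xi_1+\xi_2)$ are tight. Hence $\PP(Q(0,w)\le\delta)>0$ for every $\delta>0$. A positive variable with this property is not deterministic. This proves (iv).\qed

\section{Proof of Theorem~\ref{thm:tip}}\label{app:tip}

\paragraph{Local convergence}
Locally uniformly in $\tau$,
\[
\theta/\theta_c(t)=1+c_\theta N^{-1/3}(w-\kappa\tau^2+o(1)).
\]
Adding $\eta N^{-1/3}vv^\top$ changes $D$ by $\eta\,(\sqrt{\pi_p\pi_q})_{pq}+o_{\PP}(1)$. Appendix~\ref{app:paths} therefore gives
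\[
c_x^{-1}N^{2/3}\big(x_i(S_t^\theta+\eta N^{-1/3}vv^\top)-L(t)\big)\Rightarrow\cL_i(\tau,w-\kappa\tau^2+K\eta/c_\theta)
\]
as functions of $(\tau,\eta)$. For $i=1$ the left side is convex in $\eta$, with subgradient $N^{1/3}q_t/c_x$ at $\eta=0$. By Theorem~\ref{thm:field}(iii) and (iv), the right side is differentiable at $\eta=0$ for all $\tau$ simultaneously. In an almost sure representation, the subgradients then converge along every convergent sequence $\tau_N$. This is locally uniform convergence, and proves (a).

\paragraph{Times far from the tip}
We show that, for $\eta>0$ and large $n_0$,
\begin{equation}\label{eq:tail}
\limsup_N\PP\Big(\sup\big\{N^{1/3}q_t:\ t\in\cI,\ |t-t_*|\ge n_0N^{-1/6}\big\}>\eta\Big)\le C_\eta\,n_0^{-1/2}.
\end{equation}
For $n_0\le n\le CN^{1/6}$, use Appendix~\ref{app:cum} with
\[
t_0=t_*\pm nN^{-1/6}\in\cI,\qquad\eps=n^{1/4}N^{-1/3},\qquad g=\eps^{-1}\big(\theta_c(t)/\theta-1\big).
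\]
A fixed polydisc covers the times $|t-t_0|\le N^{-1/6}$. On it,
\[
|\theta_c(t)-\theta_c(t_0)|\le Cn^{9/8}N^{-1/3},\qquad\theta_c(t_0)-\theta\ge cn^2N^{-1/3}.
\]
So we may take $G=cn^{7/4}$. The normalized matrix $S_t^\theta$ equals $H_\bu$ with $D=o_{\PP}(1)$, uniformly in $n$ and $t$. Proposition~\ref{prop:cum} and Sobolev embedding give
\begin{equation}\label{eq:sob}
\E\sup_\bu|\cX_\bu-\E\cX_\bu|^2\le C,\qquad\E\sup_\bu|\nabla_D\cX_\bu|^2\le Cn^{-7/2}.
\end{equation}

Take smooth probability densities $\varphi_1,\varphi_2$ supported in $[1,2]$ and $[3,4]$. Note that $N\eps^3=n^{3/4}$. Combine Proposition~\ref{prop:cum}(a), \eqref{eq:err} and \eqref{eq:sob}. Outside an event of probability $Cn^{-3/2}+C/N$, both $\cZ_\bu(\varphi_1)$ and $\cZ_\bu(\varphi_2)$ lie in $[cn^{3/4},Cn^{3/4}]$ for all $\bu$. If $\xi_1\le0$, then $\cZ_\bu(\varphi_2)\le e^{\xi_1}\cZ_\bu(\varphi_1)$. So outside that event $\xi_1(\bu)\ge-C$ for all $\bu$.

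The derivative of $\cX_\bu(\varphi_1)$ in the $D$-direction corresponding to $vv^\top$ is
\[
\frac{\eps}{1+\eps g}\sum_io_i^2P(x_i),\qquad P(x)=\sum_jj\Delta\,\varphi_1(j\Delta)\,x^{j-1}.
\]
Here $P\ge0$ on $\R_+$, and $P(x_1)\ge c/\Delta$ when $\xi_1\ge-C$. For $x_i<0$, the alternating-sum bound gives $|P(x_i)|\le C\cY_\bu$. Therefore
\[
q_t\le C\eps\sup_\bu|\nabla_D\cX_\bu(\varphi_1)|+C\Delta\sup_\bu\cY_\bu .
\]
By \eqref{eq:err} and \eqref{eq:sob}, the probability that $N^{1/3}q_t>\eta$ somewhere in this window is at most $Cn^{-3/2}+C\eta^{-2}n^{-3}+C/N$. Summing over $n$ proves \eqref{eq:tail}.

Part (a), \eqref{eq:tail} and $Q(0,w)>0$ give (b). They also show that $c_t^{-1}N^{1/6}(t_{\rm opt}-t_*)$ is tight, and that in every joint limit it maximizes $Q_{w,\kappa}$.

\paragraph{The maximizer is random}
Suppose that a deterministic $\tau_0$ almost surely maximizes $Q_{w,\kappa}$. Then $Q_{w,\kappa}(\tau_0)\ge Q_{w,\kappa}(0)$ almost surely. Stationarity and the monotonicity of $Q$ in $w$ give the opposite stochastic order. So the two are equal, and $0$ is almost surely a maximizer as well. By stationarity, almost surely,
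\[
Q(\tau+\delta,w-\kappa\delta^2)\le Q(\tau,w)\quad\text{for all rational }\tau,\delta .
\]
Apply Theorem~\ref{thm:field}(iii) and (iv) on the horizontal line at height $w$. We get $Q(\tau+\delta,w)\le Q(\tau,w)+O(\delta^2)$, locally uniformly and for both signs of $\delta$. Thus $Q(\cdot,w)$ is constant.

On the other hand, $Q(0,w)$ and $Q(\tau,w)$ become independent as $\tau\to\infty$. This follows from Theorem~\ref{thm:field}(i), because difference quotients approximate $Q(\tau,w)$ in probability, uniformly in $\tau$ by stationarity. So $Q(0,w)$ is deterministic, which contradicts (iv).

Hence no limit law of the stopping time is a point mass. If the last claim of (c) failed, there would be deterministic times $t_N$ with $q_{t_N}/q_{t_{\rm opt}}\to1$ in probability along a subsequence. By \eqref{eq:tail}, $N^{1/6}(t_N-t_*)$ would be bounded. A limit point would give a deterministic maximizer, which we have excluded. This proves (c).

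\paragraph{Uniqueness}
We move the apex of the parabola, in the spirit of \cite{Pim}. First we show that $Q$ grows at a positive rate in $w$.

In the reference model, fix $\tau$ and let $\bar x_j$ be the eigenvalues of the compression to $v^\perp$. Wherever $x_1$ is strictly increasing in $\theta$, Schur's formula reads
\[
\theta=x_1-c-\sum_j\frac{g_j^2}{x_1-\bar x_j},\qquad x_1>\max_j\bar x_j,
\]
with $c$ and $g_j$ independent of $\theta$. So $w$ is a concave function of $\xi_1$ with a convex derivative. This passes to the limit: where $Q>0$, the quantity $1/Q$ is a convex nonincreasing function of $\cL_1$.

This function tends to zero. Indeed, $\cL_1(0,w)/w\to\infty$ as $w\to\infty$ by \eqref{eq:BV}. The same then holds for all $\tau$ simultaneously, by \eqref{eq:vel} and Borel--Cantelli along $w=2^n$. A positive convex function tending to zero has a strictly negative right derivative. Hence, at each maximizer $\tau$ of $Q_{w,\kappa}$, there is $c>0$ with
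\begin{equation}\label{eq:strict}
Q(\tau,w+\delta-\kappa\tau^2)\ge Q_{w,\kappa}(\tau)+c\delta\quad\text{for small }\delta>0 .
\end{equation}

Let $\cM(w,a)=\sup_\tau Q(\tau,w-\kappa(\tau-a)^2)$. Near each fixed $(w,a)$, this function is almost surely Lipschitz. To see this, compare with the two parabolas of height $w+1$ and apex $a\pm1$. By (b), stationarity and monotonicity, the supremum is confined to a compact set of $\tau$. There Theorem~\ref{thm:field}(iii) and (iv) apply.

By the theorems of Rademacher and Fubini, and stationarity in $a$, the following holds for almost every $w$: almost surely, $\cM$ is differentiable at $(w,0)$. At such a point, \eqref{eq:strict} gives $\partial_w\cM>0$. If $\tau$ maximizes $Q_{w,\kappa}$, then
\[
\cM\big(w+\kappa(\tau-a)^2-\kappa\tau^2,\,a\big)\ge Q_{w,\kappa}(\tau)=\cM(w,0)\quad\text{for all }a .
\]
Differentiating at $a=0$ gives $\tau=\partial_a\cM/(2\kappa\,\partial_w\cM)$. The maximizer is therefore unique, and (d) follows.\qed

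\section{Existence of nondegenerate tips}\label{app:exist}

Take two blocks $A,B$ with proportions $\alpha,1-\alpha$ and singular values $1,\lambda$. Let $\gamma\ge1$ and let the teacher be uniform. We show that $\theta_c$ has a nondegenerate local minimum when $\alpha$ is small and then $\lambda$ is small.

We can write $\theta_c=\Theta(a_A,d_B^2,f_B)$, with $\Theta$ analytic near the origin. At $\alpha=0$, the edge equations, written with $\det(1-\sigma\alpha m^2)=0$, are triangular and nondegenerate. Their solution is
\[
m_B=\sigma_{BB}^{-1/2},\qquad L=2\sigma_{BB}^{1/2},\qquad(m_Am_B)^{-1}=2\sigma_{BB}-\sigma_{AB}>0 .
\]
It continues analytically to small $\alpha>0$, where it gives the edge by Proposition~\ref{prop:edge}. Thus, as $\alpha\to0$,
\[
\alpha\,\Theta(a,d^2,0)^2\longrightarrow\frac{8-(1+a)^2+3d^2/\gamma}{(1-a)^2}-\frac1\gamma ,
\]
together with derivatives. For small $\alpha$, the first two partial derivatives $\Theta_1,\Theta_2$ are therefore positive at the origin.

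Fix such an $\alpha$ and let $\lambda\to0$. Uniformly for $\log(1/\lambda)\le t\le3\log(1/\lambda)$,
\[
\theta_c'=-(\Theta_1+o(1))e^{-t}+(2\Theta_2+o(1))\lambda^2t,\qquad
\theta_c''=(\Theta_1+o(1))e^{-t}+O(\lambda^2).
\]
The first expression changes sign on this interval. At a zero $t_*$ we have $e^{-t_*}\asymp\lambda^2t_*$, so $\theta_c''(t_*)>0$. Theorem~\ref{thm:tip} applies on a neighbourhood $\cI$ of $t_*$.

\end{document}
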